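# A Short Convergence Proof for an Inertial Parallel Viscosity-Type Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Suantai, Kankam, Yambangwai and Cholamjiak for their inertial parallel viscosity-type algorithm. The theorem concerns finitely many nonexpansive mappings with a common fixed point in a real Hilbert space. We assume that the iteration is well defined, that the viscosity weights tend to zero and have divergent sum, and that the inertial terms are negligible relative to these weights. The other weights must eventually be nonnegative, with two of them bounded away from zero. These assumptions follow from the original ones, and Condition (A) is not needed. The proof shows that every sufficiently late step either ends near the solution or approaches it by a fixed multiple of the viscosity weight. It uses no auxiliary iteration, no preliminary proof that the iterates are bounded, and no lemma on real sequences.

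**Keywords:** viscosity approximation; common fixed point; parallel algorithm; inertial step; elementary proof

**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $F(T)$ for the set of fixed points of a mapping $T$. Two kinds of mappings occur:

(1) *contractions* $f:H\to H$, which are Lipschitz with a constant $k\in[0,1)$;

(2) *nonexpansive mappings* $T:C\to C$, which are Lipschitz with constant $1$.

In 1967, Halpern [1] approximated fixed points in norm by pulling each iterate toward a fixed anchor. In 2000, Moudafi [2] replaced the anchor by a contraction, which gave the viscosity method. For several mappings, the parallel methods of Anh and Chung [3] and Anh and Hieu [4] compute one candidate per mapping and select the farthest from the current point. In 2022, Suantai, Kankam, Yambangwai and Cholamjiak [5] combined this selection with a viscosity term and Polyak's inertial step [6]. Their main result, [5, Theorem 1], asserts strong convergence of the resulting algorithm. Their argument introduces one auxiliary iteration per mapping, invokes three lemmas on real sequences, and distinguishes two cases. It also uses a hypothesis on the family called Condition (A).

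Shorter arguments are known for related algorithms. They first bound the iterates, then derive a recursion for the squared distance to the solution, and finally apply a lemma on real sequences. The usual choice is Xu's lemma [7] combined with Maingé's case distinction [8], or the lemmas of Saejung and Yotkaew [9] and He and Yang [10], which package the two. Tan, Zhou and Li [11] treat an inertial method for one mapping in this way. A variant used for split problems (see, e.g., [12]) moves the residual into the error term of Xu's lemma. This avoids the cases but keeps the three stages.

The closest parallel result is due to Aoyama and Iemoto [13, Theorem 3.1]. It treats a Halpern method with farthest-point selection and no inertia, and it needs no Condition (A). It is deduced from a general convergence theorem for strongly quasinonexpansive sequences; see Aoyama and Kohsaka [14] for a viscosity theorem of that kind.

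In this note, we prove [5, Theorem 1] in full, replacing the three stages by one claim. Let $z$ be the solution, and let the $n$-th step lead from $v_n$ to $u_{n+1}$ with viscosity weight $\alpha_n$. Under the hypotheses of Section 3, for each $\varepsilon>0$ and all large $n$,

$$\|u_{n+1}-z\|\le\max\Big\{\varepsilon,\ \|v_n-z\|-\tfrac12(1-k)\varepsilon\alpha_n\Big\}.$$

Convergence then follows by summation.

Two familiar ideas enter. Examining the indices at which the distance barely decreases comes from [8,9]. The alternative "near the solution, or a decrease proportional to the step size" is classical for subgradient methods [15, Chapter 2]. Our simplification lies in the choice of the displayed inequality. At the indices where it fails, one application of the triangle and Cauchy–Schwarz inequalities gives both the boundedness and the strict sign needed for a contradiction.

## 2. Preliminaries

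We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Apart from the Banach contraction principle, we use only the following textbook facts [16]. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\langle x-P_Dx,\ p-P_Dx\rangle\le0\qquad(x\in H,\ p\in D).\tag{1}$$

If $s=\sum_jt_jx_j$ is a finite sum with $\sum_jt_j=1$, then expanding the squares gives

$$\sum_jt_j\|x_j-s\|^2=\sum_jt_j\|x_j\|^2-\|s\|^2.\tag{2}$$

The next lemma is also standard, and its second assertion is Browder's demiclosedness principle (see [16]). We include the proof for completeness.

**Lemma 1.** *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$, then $p\in F(T)$.*

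**Proof.** For $x,p\in C$, squaring $\|x-Tp\|\le\|x-Tx\|+\|x-p\|$ gives

$$\|p-Tp\|^2+2\langle x-p,\ p-Tp\rangle\le\|x-Tx\|\big(\|x-Tx\|+2\|x-p\|\big).$$

For the second assertion, note that $p\in C$, put $x=x_n$ and pass to the limit. If $p$ is a convex combination of two fixed points, use each of them as $x$ and take the same combination of the two inequalities. This gives $Tp=p$. Closedness follows from continuity. □

## 3. Main Results

Let $T_1,\dots,T_N:C\to C$ be nonexpansive, and let $f:H\to H$ be a contraction with constant $k$. Let $\theta_n\ge0$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$, and put $\delta_n=1-\alpha_n-\beta_n-\gamma_n$.

**Algorithm 1** ([5])**.** Start from $u_0,u_1\in H$ and repeat the following for $n=1,2,\dots$

**Step 1.** Put $v_n=u_n+\theta_n(u_n-u_{n-1})$.

**Step 2.** For $i=1,\dots,N$, put
$$s_{n,i}=\alpha_nf(v_n)+\beta_nv_n+\gamma_nT_iv_n+\delta_nT_i(T_iv_n).$$

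**Step 3.** Choose any index $i_n$ that maximizes $\|s_{n,i}-v_n\|$, and put $u_{n+1}=s_{n,i_n}$.

As in [5], Step 2 presupposes $v_n\in C$. This is part of what it means for the algorithm to generate a sequence, and it is automatic when $C=H$ (see also Remark 2). We use the following conditions:

**C1.** $\theta_n\|u_n-u_{n-1}\|/\alpha_n\to0$;

**C2.** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

**C3′.** $\liminf_n\beta_n\gamma_n>0$, and $\delta_n\ge0$ for all large $n$.

Conditions C1 and C2 are those of [5]. Condition C3 of [5] requires $\liminf_n\beta_n\gamma_n>0$ and $\liminf_n\beta_n\delta_n>0$, so it implies C3′. The following theorem therefore contains [5, Theorem 1].

**Theorem 1.** *Suppose that $F=\bigcap_{i=1}^NF(T_i)$ is nonempty, that $\{u_n\}$ is generated by Algorithm 1, and that C1, C2 and C3′ hold. Then $\{u_n\}$ converges strongly to the unique point $z$ with $z=P_Ff(z)$.*

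**Proof.** By Lemma 1, $F$ is closed and convex, so $P_Ff$ is a well-defined contraction and has a unique fixed point $z$. The algorithm commutes with translations, because the coefficients in Steps 1 and 2 sum to one. We may therefore move the origin so that $z=0$. With $w=f(0)$, the Lipschitz conditions and (1) give

$$\|f(x)-w\|\le k\|x\|,\qquad\|T_ix\|\le\|x\|,\qquad\langle w,p\rangle\le0\qquad(x\in C,\ p\in F).\tag{3}$$

By C3′, there is $b>0$ such that $\beta_n,\gamma_n\ge b$ and $\delta_n\ge0$ for all large $n$. We consider only such $n$.

Fix $\varepsilon>0$, and put $\lambda=1-k$ and $\eta=\lambda\varepsilon/2$. We claim that

$$\|u_{n+1}\|\le\max\{\varepsilon,\ \|v_n\|-\eta\alpha_n\}\qquad\text{for all large }n.\tag{4}$$

Suppose not. Then, for all $n$ in an infinite set $J$,

$$\|u_{n+1}\|>\varepsilon\qquad\text{and}\qquad\|v_n\|<\|u_{n+1}\|+\eta\alpha_n.\tag{5}$$

For $n\in J$, the triangle inequality, (3) and (5) give

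$$\|u_{n+1}-\alpha_nw\|\le(1-\lambda\alpha_n)\|v_n\|\le(1-\lambda\alpha_n)\|u_{n+1}\|+\eta\alpha_n.$$

By Cauchy–Schwarz, the left side is at least $\|u_{n+1}\|-\alpha_n\langle w,u_{n+1}\rangle/\|u_{n+1}\|$. Cancelling $\|u_{n+1}\|$ and dividing by $\alpha_n$, we obtain

$$\eta<\lambda\|u_{n+1}\|-\eta\le\frac{\langle w,u_{n+1}\rangle}{\|u_{n+1}\|}\le\|w\|\qquad(n\in J).\tag{6}$$

In particular, $u_{n+1}$ is bounded for $n\in J$. By (5) and (3), so are $v_n$ and $f(v_n)$.

Next, apply (2) to the convex combination in Step 2 and use (3). For every $i$,

$$b\|v_n-s_{n,i}\|^2+b\|T_iv_n-s_{n,i}\|^2\le\alpha_n\|f(v_n)\|^2+\|v_n\|^2-\|s_{n,i}\|^2.\tag{7}$$

Let $n\to\infty$ in $J$. For $i=i_n$, the right side of (7) is at most a constant times $\alpha_n$, by (5) and boundedness. Hence $u_{n+1}-v_n\to0$. By Step 3, it follows that $s_{n,i}-v_n\to0$ for every $i$. The right side of (7) therefore tends to zero for every $i$, and so $T_iv_n-v_n\to0$.

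Along a subsequence of $J$ we have $v_n\rightharpoonup p$ for some $p$, and then also $u_{n+1}\rightharpoonup p$. Lemma 1 gives $p\in F$, while (5) and (6) give $\langle w,p\rangle\ge\eta\varepsilon>0$. This contradicts (3) and proves (4).

Finally, C1 gives $\|v_n\|\le\|u_n\|+\eta\alpha_n/2$ for all large $n$. Choose $m$ so that this inequality and (4) hold for $n\ge m$. By induction,

$$\|u_{n+1}\|\le\max\Big\{\varepsilon,\ \|u_m\|-\frac\eta2\sum_{j=m}^n\alpha_j\Big\}\qquad(n\ge m).$$

By C2, the right side equals $\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $u_n\to0=z$. □

**Remark 1.** Three hypotheses of [5] were not used: Condition (A), the bound $\sup_n\theta_n<1$, and the positive lower bound on $\delta_n$. Condition (A) serves in [5] to pass from the residual of the selected mapping to the residuals of all the mappings. Step 3 already does this, as in [13, Lemma 2.11].

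**Remark 2.** If the points $v_n$ may leave $C$, one can run the algorithm with $T_iP_C:H\to H$ in place of $T_i$. These mappings are nonexpansive, satisfy $F(T_iP_C)=F(T_i)$, and give the same step whenever $v_n\in C$. The iteration is then always defined, and Theorem 1 applies to it with $H$ in place of $C$.

**Remark 3.** Nonexpansiveness of the $T_i$ entered only through Lemma 1 and the inequality $\|T_ix-z\|\le\|x-z\|$. Theorem 1 therefore remains true, with the same proof, if each $T_i:C\to C$ is only quasinonexpansive and satisfies the second assertion of Lemma 1. Here quasinonexpansive means that $\|T_ix-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(T_i)$. Indeed, the second assertion makes $F(T_i)$ closed, and the convexity argument in Lemma 1 uses only quasinonexpansiveness.

## 4. Conclusions

We have proved the strong convergence theorem of [5] under C1, C2 and C3′, without Condition (A). The proof consists of the one-step estimate (4), obtained from the two inequalities (6) and (7), followed by a summation. It dispenses with the auxiliary iterations of [5]. It also dispenses with the global boundedness step, the squared-distance recursion and the sequence lemmas of the shorter arguments described in Section 1. The algorithm itself is unchanged, and we refer to [5] for numerical experiments.
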